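# Learning Nash Equilibria in Large Monotone Games in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the time needed to learn an equilibrium of a monotone game grows with the number $N$ of players, when each player observes only her own cost. Existing bounds guarantee a small regret for every player only after a number of rounds polynomial in $N$. We give a payoff-based algorithm for which this number is polylogarithmic in $N$. It uses no communication and needs no assumption on the interaction structure or on the Lipschitz constant of the game mapping. With $d$-dimensional actions and exact values of Lipschitz costs, it finds an $\epsilon$-Nash equilibrium in $\tilde O(d^2/\epsilon^2)$ rounds. For large $N$ this is optimal up to logarithms, even among centralized algorithms. If the costs are merely bounded and are observed with noise, the algorithm finds a mixed $\epsilon$-Nash equilibrium, again in polylogarithmic time. In contrast, locating the exact equilibrium from such observations can take $\Omega(\sqrt N)$ rounds.

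## I. Introduction

Payoff-based learning is intended for systems, such as traffic networks and electricity markets, in which an agent can measure her own cost and little else. These systems have very many agents. A convergence guarantee is informative for them only if the learning time grows slowly with the population. The guarantee should also cover every agent, since an outcome is not an approximate Nash equilibrium if even one of them gains much by deviating.

For strongly monotone games, payoff-based rates were established in [2]–[5]. Tatarenko and Kamgarpour [1], [6] removed strong monotonicity by adding a vanishing Tikhonov term to randomized gradient play. Finite-time bounds for merely monotone games have since been obtained, for example in [7]. These works control aggregate errors, such as a Euclidean distance or a sum of Bregman divergences. After division by $N$, such an error describes a typical player. It yields a guarantee for every player only after polynomially many rounds in $N$.

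For general games, exponentially many payoff queries are necessary [8]. The results known to us with little or no dependence on $N$ concern correlated equilibria [9], a fixed accuracy in games where each player has influence $O(1/N)$ [10], or mean-field games [11].

Our goal is to show that monotonicity alone makes the population size almost irrelevant. The difficulty is that each player's estimates stay noisy at a level far above $1/\sqrt N$, and the errors of many players can combine to disturb one of them. Correcting that player may in turn disturb all the others.

We make three contributions. First, we propose a payoff-based algorithm that reaches an $\epsilon$-Nash equilibrium of a monotone game in a number of rounds polylogarithmic in $N$ (Theorem 1). To our knowledge, this improves the dependence on $N$ exponentially. The result covers exact costs, noisy costs, and finite games such as zero-sum polymatrix games. Second, we prove that for exact costs, the information structure of [1], the bound is optimal up to logarithms (Theorem 2). Third, we show that the result cannot be obtained by sharpening the usual analysis through the distance to the equilibrium (Proposition 1).

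The algorithm accumulates regularization terms centered at earlier iterates. This idea is due to Allen-Zhu [12], and was applied to nonsmooth minimization in [13] and to minimax problems in [14]. Exponents close to one are classical in mirror descent [15], and were used for sparse stochastic optimization in [16] and for gradient minimization in general norms in [17]. The step specific to this paper is Lemma 4. It shows that a separable regularizer, with a fixed step size, halves the total error of the population whatever the size of that error. No player has to know how large the error is or who carries it.

**Notations.** We write $[N]=\{1,\dots,N\}$. For a joint action $\boldsymbol a$, the action of player $i$ is $\boldsymbol a^i=(a^i_1,\dots,a^i_d)$, and $\boldsymbol a^{-i}$ collects the other actions. The Euclidean inner product is $(\cdot,\cdot)$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual norms. For a random variable $X$, $\|X\|_{L^p}=(\mathrm E|X|^p)^{1/p}$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

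## II. Problem Formulation

Consider a game with $N$ players, action sets $A_i$, and costs $J_i$ defined on $\boldsymbol A=A_1\times\dots\times A_N$.

**Assumption 1.** Each $A_i\subseteq[0,1]^d$ is nonempty, closed and convex. Each $J_i$ is continuously differentiable on a neighborhood of $\boldsymbol A$ and convex in $\boldsymbol a^i$.

The game mapping is $\boldsymbol M=(\boldsymbol M_i)_{i\in[N]}$, where $\boldsymbol M_i=\nabla_{\boldsymbol a^i}J_i$. We allow weights in the monotonicity condition, as in Rosen [18].

**Assumption 2.** There are weights $w_i\ge1$ with $\sum_i w_i\le W$ such that

$$\langle \boldsymbol M(\boldsymbol a)-\boldsymbol M(\boldsymbol b),\boldsymbol a-\boldsymbol b\rangle\ge0\quad\text{for all }\boldsymbol a,\boldsymbol b\in\boldsymbol A,$$

where $\langle\boldsymbol u,\boldsymbol v\rangle=\sum_i w_i(\boldsymbol u^i,\boldsymbol v^i)$.

Ordinary monotone games have $w_i=1$ and $W=N$. The players know $W$ but not the weights. Below, "monotone" refers to $\langle\cdot,\cdot\rangle$, and we put $n=dW\ge Nd$.

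**Definition 1.** Let $\boldsymbol x^i\in A_i$, $i\in[N]$, be independent random actions. The *regret* of player $i$ is

$$\mathrm E J_i(\boldsymbol x)-\min_{\boldsymbol b\in A_i}\mathrm E J_i(\boldsymbol b,\boldsymbol x^{-i}).$$

The law of $\boldsymbol x$ is an *$\epsilon$-Nash equilibrium* if every player has regret at most $\epsilon$. It is *pure* if $\boldsymbol x$ is deterministic.

In each round, all players act simultaneously and each observes one number $\hat J_i$. They share a round counter and the parameters of the algorithm. They have no common randomness and exchange no messages.

**Assumption 3.** One of the following holds.

- **(E) Exact costs.** Each $J_i$ is $1$-Lipschitz on $\boldsymbol A$ with respect to $\|\cdot\|_2$. At the played action $\boldsymbol x$, player $i$ observes $\hat J_i=J_i(\boldsymbol x)$.
- **(B) Bounded noisy costs.** The observation $\hat J_i$ lies in $[0,1]$. Its mean, given the past and the played action $\boldsymbol x$, is $J_i(\boldsymbol x)$. The noise may be arbitrarily correlated across players.
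- **(F) Finite games.** Each player has $d$ pure actions and costs in $[0,1]$. The set $A_i$ is the probability simplex, and $J_i$ is the multilinear extension. Players play pure actions and observe their realized costs.

In (E) and (B), player $i$ also knows a cube $\boldsymbol o^i+[-r,r]^d\subseteq A_i$ with $r>0$.

None of these conditions makes a player small. One player may change everyone's cost by a constant, and each cost may depend on all actions.

## III. Payoff-Based Algorithm

Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. The parameters $\rho,s_0,\Delta$ depend on the information model.

| Model | $\rho$ | $s_0$ | $\Delta$ |
|---|---|---|---|
| (E) | $\epsilon/(4\sqrt n)$ | $4$ | $d$ |
| (B) | $\epsilon/2$ | $8/(r\epsilon)$ | $d$ |
| (F) | $\epsilon/2$ | $2d/\epsilon$ | $2$ |

In each case $\Delta$ bounds the $\ell_1$-diameter of $A_i$. The remaining parameters are

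$$p=\Big\lceil4\log_2\frac{16s_0n}{\epsilon\delta}\Big\rceil,\quad s=ps_0,\quad \tau=\frac{\epsilon}{4p\Delta},\quad \eta=\frac{\tau}{(160ps)^2},\quad K=\Big\lceil\frac{2\ln(200p)}{\eta\tau}\Big\rceil. \tag{1}$$

Note that $p\ge16$ and $p\tau\le1\le s$.

We first describe how a gradient estimate is formed when the players hold states $\boldsymbol z^i\in A_i$. Each player perturbs her state to

$$\boldsymbol x^i=(1-\rho)\boldsymbol z^i+\rho\boldsymbol\omega^i\in A_i. \tag{2}$$

In (F), $\boldsymbol\omega^i$ is the uniform probability vector. In (E) and (B), $\boldsymbol\omega^i=\boldsymbol o^i+r\boldsymbol\xi^i$, where the coordinates of $\boldsymbol\xi^i$ are drawn independently from the density $\varphi(u)\propto(1-u^2)^{2p}$ on $(-1,1)$. Put

$$S(u)=-\frac{\varphi'(u)}{\varphi(u)}=\frac{4pu}{1-u^2}.$$

The estimate $\boldsymbol g^i$ is defined as follows.

- In (B), player $i$ plays $\boldsymbol x^i$ and sets $g^i_k=(1-\rho)\hat J_iS(\xi^i_k)/(\rho r)$.
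- In (E), she plays (2) in two successive rounds, first with $\boldsymbol\xi^i$ and then with $-\boldsymbol\xi^i$. From the two observations she sets $g^i_k=(1-\rho)(\hat J_i^+-\hat J_i^-)S(\xi^i_k)/(2\rho r)$.
- In (F), she draws a pure action from $\boldsymbol x^i$. She sets $g^i_k=(1-\rho)\hat J_i/x^i_k$ for the drawn action $k$, and sets the other coordinates to zero.

Next, let $q=p/(p-1)$ and

$$h(u)=\frac{|u|^q}{q},\qquad \psi(u)=h'(u)=\operatorname{sign}(u)|u|^{1/(p-1)}.$$

We apply $\psi$ to vectors coordinatewise. It takes the place of the linear Tikhonov term in [1]. On $[-1,1]$ we have $|\psi|\le1$, while $|\psi(u)|\ge1/2$ as soon as $|u|\ge2^{-(p-1)}$.

The algorithm starts from any $\boldsymbol\mu(0)\in\boldsymbol A$ and runs in stages $j=1,\dots,p$. Stage $j$ uses the regularization

$$\boldsymbol\Psi_j(\boldsymbol a)=\tau\sum_{l=0}^{j-1}\psi(\boldsymbol a-\boldsymbol\mu(l)),\qquad \boldsymbol\Psi_0=0. \tag{3}$$

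The stage begins at $\boldsymbol z(0)=\boldsymbol c:=\boldsymbol\mu(j-1)$. For $t=0,\dots,K-1$, the players form a fresh estimate $\boldsymbol g(t)$ at $\boldsymbol z(t)$, put $\boldsymbol G(t)=\boldsymbol g(t)+\boldsymbol\Psi_j(\boldsymbol z(t))$, and update

$$\boldsymbol z^i(t+1)=\arg\min_{\boldsymbol a\in A_i}\Big\{\big(\eta\boldsymbol G^i(t)-\psi(\boldsymbol z^i(t)-\boldsymbol c^i),\,\boldsymbol a\big)+\sum_{k=1}^dh(a_k-c^i_k)\Big\}. \tag{4}$$

The stage ends with $\boldsymbol\mu(j)=\boldsymbol z(K)$. Player $i$ computes (4) from her own actions and observations alone.

As in [1], [3], the estimates are unbiased for a smoothed game. Define $\tilde J_i(\boldsymbol z)=\mathrm EJ_i(\boldsymbol x)$, with $\boldsymbol x$ given by (2), and let $\tilde{\boldsymbol M}$ be the game mapping of the costs $\tilde J_i$.

**Lemma 1.** Under Assumptions 1–3:

a) $\tilde J_i$ is convex in $\boldsymbol z^i$, and $\tilde{\boldsymbol M}$ is continuous and monotone on $\boldsymbol A$.

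b) Given the past, $\mathrm E\boldsymbol g=\tilde{\boldsymbol M}(\boldsymbol z)$ and $\|g^i_k\|_{L^p}\le s$ for all $i,k$.

c) $|\tilde J_i(\boldsymbol a)-\tilde J_i(\boldsymbol b)|\le s\|\boldsymbol a-\boldsymbol b\|_1$ on $\boldsymbol A$.

*Proof.* We have $\tilde{\boldsymbol M}(\boldsymbol z)=(1-\rho)\mathrm E\boldsymbol M(\boldsymbol x)$. For a fixed $\boldsymbol\omega$, the points (2) corresponding to $\boldsymbol z$ and $\boldsymbol z'$ differ by $(1-\rho)(\boldsymbol z-\boldsymbol z')$. Averaging Assumptions 1 and 2 over $\boldsymbol\omega$ gives a).

In (F), $\mathrm Eg^i_k$ equals $(1-\rho)$ times the expected cost of action $k$ against $\boldsymbol x^{-i}$, which is $\tilde M_{i,k}(\boldsymbol z)$. Also $|g^i_k|\le d/\rho\le s$. The multilinear extension of a $[0,1]$-valued cost is $1$-Lipschitz in $\|\cdot\|_1$ on $\boldsymbol A$, which gives c).

In (E) and (B), the density $\varphi$ vanishes at $\pm1$. Integration by parts therefore gives, for all players $i,i'$,

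$$\frac{\partial\tilde J_i}{\partial z^{i'}_k}=\frac{1-\rho}{\rho r}\,\mathrm E\big[J_i(\boldsymbol x)S(\xi^{i'}_k)\big]. \tag{5}$$

This proves unbiasedness in (B). It also proves it in (E), since $S$ is odd and $\boldsymbol\xi$ is symmetric. Moreover, $1-u^2\ge1-u$ on $[0,1]$, so

$$\mathrm E|S(\xi^i_k)|^{2p}=(4p)^{2p}\frac{\int_0^1u^{2p}\,du}{\int_0^1(1-u^2)^{2p}\,du}\le(4p)^{2p}. \tag{6}$$

Thus in (B), both $\|g^i_k\|_{L^p}$ and the absolute values of the derivatives (5) are at most $4p/(\rho r)=s$.

In (E), claim c) follows from the Lipschitz assumption. The function $f(\boldsymbol\xi)=(\hat J_i^+-\hat J_i^-)/(2\rho r)$ is odd, hence centered, and is $1$-Lipschitz. Since $(-\ln\varphi)''=S'\ge4p$, Theorem 3 in the Appendix gives $\Pr\{f^2>u\}\le2e^{-2pu}$. Consequently, $\mathrm E|f|^{2p}\le2\,p!/(2p)^p\le1$. Hölder's inequality and (6) now yield $\|g^i_k\|_{L^p}\le4p=s$. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let the players follow (1)–(4). In each model, the corresponding statement holds with probability at least $1-\delta$.

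- In (E), $\boldsymbol\mu(p)$ is a pure $\epsilon$-Nash equilibrium. The number of rounds is $O(d^2\epsilon^{-2}p^7\ln p)$.
- In (B), the law of (2) at $\boldsymbol z=\boldsymbol\mu(p)$ is an $\epsilon$-Nash equilibrium. The number of rounds is $O(d^2r^{-2}\epsilon^{-4}p^7\ln p)$.
- In (F), the mixed strategies (2) at $\boldsymbol z=\boldsymbol\mu(p)$ form an $\epsilon$-Nash equilibrium. The number of rounds is $O(d^2\epsilon^{-4}p^7\ln p)$.

The population enters these bounds only through $p$, which is logarithmic in $W$.

**Remark 1.** Model (F) includes constant-sum polymatrix games [19] on arbitrary graphs. In such a game $\boldsymbol M(\boldsymbol x)=C\boldsymbol x$ on $\boldsymbol A$ for some matrix $C$, and $(C\boldsymbol x,\boldsymbol x)=\sum_iJ_i(\boldsymbol x)$ is constant on $\boldsymbol A$. The second derivative along any segment vanishes, so $(C(\boldsymbol x-\boldsymbol x'),\boldsymbol x-\boldsymbol x')=0$.

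**Remark 2.** The weights accommodate the coupling constraints that motivate [1]. In a monotone game, price the constraint $\frac1N\sum_iB_i\boldsymbol a^i\le\boldsymbol b$ by adding $(\boldsymbol\lambda,B_i\boldsymbol a^i)$ to $J_i$. Let an additional player choose $\boldsymbol\lambda\ge0$ in a bounded box, at cost $(\boldsymbol\lambda,\boldsymbol b-\frac1N\sum_iB_i\boldsymbol a^i)$. If she has weight $N$, the coupling terms cancel in Assumption 2, and $W=2N$.

**Remark 3.** Theorem 1 concerns the profile that the players hold at the end, which they may play from then on. It does not assert convergence of the exploratory actions. That is a different requirement, with its own lower bounds [20].

## IV. Analysis of the Algorithm

We compare $\boldsymbol\mu(j)$ with the equilibrium $\boldsymbol y(j)$ of the regularized smoothed game of stage $j$. We first show that adding a regularization term does not increase the error. We then show that each stage halves it in expectation, up to an exponentially small term.

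### A. Boundedness of the Tikhonov Sequence

For $j=0,\dots,p$, let $\boldsymbol F_j=\tilde{\boldsymbol M}+\boldsymbol\Psi_j$. This mapping is continuous and monotone, because $\psi$ is continuous and increasing. Let $\boldsymbol y(j)\in\boldsymbol A$ satisfy

$$\langle\boldsymbol F_j(\boldsymbol y(j)),\boldsymbol a-\boldsymbol y(j)\rangle\ge0\quad\text{for all }\boldsymbol a\in\boldsymbol A. \tag{7}$$

Since $\boldsymbol A$ is a product, (7) is equivalent to the corresponding inequality for each player separately. A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [21, Corollary 2.2.5]. We fix one solution $\boldsymbol y(0)$. For $j\ge1$ the solution is unique, since $\psi$ is strictly increasing. It is determined by the history at the beginning of stage $j$.

We measure errors by

$$H(\boldsymbol u)=\sum_{i=1}^Nw_i\sum_{k=1}^dh(u^i_k).$$

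The gradient of $H$ with respect to $\langle\cdot,\cdot\rangle$ is $\psi$.

**Lemma 2.** For $j\ge1$,

$$H(\boldsymbol y(j)-\boldsymbol\mu(j-1))\le H(\boldsymbol y(j-1)-\boldsymbol\mu(j-1)).$$

*Proof.* Write $\boldsymbol y=\boldsymbol y(j)$, $\boldsymbol y'=\boldsymbol y(j-1)$ and $\boldsymbol c=\boldsymbol\mu(j-1)$. Then $\boldsymbol F_j=\boldsymbol F_{j-1}+\tau\psi(\cdot-\boldsymbol c)$. Adding (7) for $j$ at $\boldsymbol a=\boldsymbol y'$ to (7) for $j-1$ at $\boldsymbol a=\boldsymbol y$ gives

$$\tau\langle\psi(\boldsymbol y-\boldsymbol c),\boldsymbol y'-\boldsymbol y\rangle\ge\langle\boldsymbol F_{j-1}(\boldsymbol y)-\boldsymbol F_{j-1}(\boldsymbol y'),\boldsymbol y-\boldsymbol y'\rangle\ge0.$$

Convexity of $H$ now gives $H(\boldsymbol y'-\boldsymbol c)\ge H(\boldsymbol y-\boldsymbol c)$. ∎

### B. Convergence of the Algorithm

Put $\beta=n2^{-p}$. For a center $\boldsymbol c$, define the Bregman divergence

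$$D(\boldsymbol a,\boldsymbol b)=H(\boldsymbol a-\boldsymbol c)-H(\boldsymbol b-\boldsymbol c)-\langle\psi(\boldsymbol b-\boldsymbol c),\boldsymbol a-\boldsymbol b\rangle\ge0.$$

The following inequalities are verified in the Appendix.

**Lemma 3.** For $\boldsymbol a,\boldsymbol b,\boldsymbol c\in\boldsymbol A$,

$$H(\boldsymbol b-\boldsymbol c)\le2H(\boldsymbol a-\boldsymbol c)+2pD(\boldsymbol a,\boldsymbol b), \tag{8}$$

$$H(\boldsymbol a-\boldsymbol b)\le\tfrac14H(\boldsymbol a-\boldsymbol c)+25pD(\boldsymbol a,\boldsymbol b). \tag{9}$$

If a random vector $\boldsymbol e$ satisfies $\|e^i_k\|_{L^p}\le\sigma\le1/(3p)$ for all $i,k$, then

$$\mathrm E\sup_{\boldsymbol a\in\boldsymbol A}\{\langle\boldsymbol e,\boldsymbol a-\boldsymbol b\rangle-D(\boldsymbol a,\boldsymbol b)\}\le8p\sigma^2\big(H(\boldsymbol b-\boldsymbol c)+\beta\big). \tag{10}$$

For a quadratic regularizer, the right side of (10) would be of order $n\sigma^2$. Here it is proportional to the total displacement from the center, apart from the small term $\beta$. Players who stay near their centers therefore contribute almost no noise.

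**Lemma 4.** Let $\mathrm E_j$ denote expectation given the history at the beginning of stage $j\ge1$. Then

$$\mathrm E_jH(\boldsymbol y(j)-\boldsymbol\mu(j))\le\tfrac12H(\boldsymbol y(j)-\boldsymbol\mu(j-1))+\tfrac14\beta.$$

*Proof.* Write $\boldsymbol y=\boldsymbol y(j)$, $\boldsymbol c=\boldsymbol\mu(j-1)$ and $m=H(\boldsymbol y-\boldsymbol c)$. Consider one update from $\boldsymbol z$ to $\boldsymbol z^+$. Summing the optimality conditions of (4) with the weights $w_i$, we get

$$\langle\eta\boldsymbol G+\psi(\boldsymbol z^+-\boldsymbol c)-\psi(\boldsymbol z-\boldsymbol c),\boldsymbol y-\boldsymbol z^+\rangle\ge0.$$

By the definition of $D$,

$$\langle\psi(\boldsymbol z^+-\boldsymbol c)-\psi(\boldsymbol z-\boldsymbol c),\boldsymbol y-\boldsymbol z^+\rangle=D(\boldsymbol y,\boldsymbol z)-D(\boldsymbol y,\boldsymbol z^+)-D(\boldsymbol z^+,\boldsymbol z).$$

Therefore

$$D(\boldsymbol y,\boldsymbol z^+)\le D(\boldsymbol y,\boldsymbol z)-\eta\langle\boldsymbol G,\boldsymbol z-\boldsymbol y\rangle+\big[\langle-\eta\boldsymbol G,\boldsymbol z^+-\boldsymbol z\rangle-D(\boldsymbol z^+,\boldsymbol z)\big]. \tag{11}$$

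We take expectations given the history before this update. Lemma 1 gives $\mathrm E\boldsymbol G=\boldsymbol F_j(\boldsymbol z)$. By (7) and the monotonicity of $\boldsymbol F_{j-1}$,

$$\begin{aligned}\mathrm E\langle\boldsymbol G,\boldsymbol z-\boldsymbol y\rangle&\ge\langle\boldsymbol F_j(\boldsymbol z)-\boldsymbol F_j(\boldsymbol y),\boldsymbol z-\boldsymbol y\rangle\\&\ge\tau\langle\psi(\boldsymbol z-\boldsymbol c)-\psi(\boldsymbol y-\boldsymbol c),\boldsymbol z-\boldsymbol y\rangle\\&=\tau\big(D(\boldsymbol y,\boldsymbol z)+D(\boldsymbol z,\boldsymbol y)\big)\ge\tau D(\boldsymbol y,\boldsymbol z).\end{aligned} \tag{12}$$

On $\boldsymbol A$ we have $\|\boldsymbol\Psi_j\|_\infty\le p\tau\le s$. Each coordinate of $\eta\boldsymbol G$ thus has $L^p$-norm at most $2\eta s\le1/(3p)$. By (10) and then (8), the expectation of the bracket in (11) is at most

$$32p\eta^2s^2\big(H(\boldsymbol z-\boldsymbol c)+\beta\big)\le64p\eta^2s^2\big(m+pD(\boldsymbol y,\boldsymbol z)+\beta\big). \tag{13}$$

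The choice of $\eta$ gives $64p\eta^2s^2=\eta\tau/(400p)$. Combining (11)–(13), we obtain

$$\mathrm ED(\boldsymbol y,\boldsymbol z^+)\le\Big(1-\frac{\eta\tau}2\Big)D(\boldsymbol y,\boldsymbol z)+\frac{\eta\tau}{400p}(m+\beta).$$

Initially $D(\boldsymbol y,\boldsymbol z(0))=D(\boldsymbol y,\boldsymbol c)=m$. Iterating $K$ times yields

$$\mathrm E_jD(\boldsymbol y,\boldsymbol\mu(j))\le e^{-\eta\tau K/2}m+\frac{m+\beta}{200p}\le\frac{m+\beta}{100p}.$$

Finally, (9) gives $\mathrm E_jH(\boldsymbol y-\boldsymbol\mu(j))\le m/4+(m+\beta)/4$. ∎

*Proof of Theorem 1.* Let $V_j=\mathrm EH(\boldsymbol y(j)-\boldsymbol\mu(j))$. Then $V_0\le n$, and Lemmas 2 and 4 give $V_j\le V_{j-1}/2+\beta/4$. Hence

$$V_p\le n2^{-p}+\beta/2\le2\beta.$$

Write $\boldsymbol y=\boldsymbol y(p)$ and $\boldsymbol\mu=\boldsymbol\mu(p)$. Since $w_i\ge1$ and $h(u)\ge u^2/2$ on $[-1,1]$, we have $\mathrm E\|\boldsymbol y-\boldsymbol\mu\|_2^2\le4\beta$. It follows that $\mathrm E\|\boldsymbol y-\boldsymbol\mu\|_1\le2n2^{-p/2}$. By Markov's inequality,

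$$\Pr\Big\{\|\boldsymbol y-\boldsymbol\mu\|_1>\frac\epsilon{8s}\Big\}\le\frac{16s_0n}{\epsilon}\,p\,2^{-p/2}\le\delta, \tag{14}$$

where we used (1) and the inequality $p\le2^{p/4}$ for $p\ge16$.

For every $i$ and $\boldsymbol b\in A_i$, convexity and (7) give

$$\tilde J_i(\boldsymbol y)-\tilde J_i(\boldsymbol b,\boldsymbol y^{-i})\le(\tilde{\boldsymbol M}_i(\boldsymbol y),\boldsymbol y^i-\boldsymbol b)\le(\boldsymbol\Psi^i_p(\boldsymbol y),\boldsymbol b-\boldsymbol y^i)\le p\tau\Delta=\frac\epsilon4.$$

Outside the event in (14), Lemma 1 c) then shows that

$$\tilde J_i(\boldsymbol\mu)\le\tilde J_i(\boldsymbol b,\boldsymbol\mu^{-i})+\frac\epsilon2\quad\text{for all }i\in[N],\ \boldsymbol b\in A_i. \tag{15}$$

In (E), $|\tilde J_i-J_i|\le\rho\sqrt n=\epsilon/4$ on $\boldsymbol A$. So (15) makes $\boldsymbol\mu$ a pure $\epsilon$-Nash equilibrium.

In (B) and (F), let $\boldsymbol x$ be given by (2) at $\boldsymbol z=\boldsymbol\mu$. The left side of (15) is $\mathrm EJ_i(\boldsymbol x)$. Convexity and $0\le J_i\le1$ give

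$$\tilde J_i(\boldsymbol b,\boldsymbol\mu^{-i})=\mathrm EJ_i\big((1-\rho)\boldsymbol b+\rho\boldsymbol\omega^i,\boldsymbol x^{-i}\big)\le\mathrm EJ_i(\boldsymbol b,\boldsymbol x^{-i})+\rho.$$

Since $\rho=\epsilon/2$, every regret is at most $\epsilon$.

The algorithm uses at most $2pK=O(s_0^2\Delta^2\epsilon^{-2}p^7\ln p)$ rounds. Substituting $s_0$ and $\Delta$ gives the three bounds. ∎

## V. Lower Bounds

In this section we allow a *centralized* algorithm. It may randomize, it chooses each joint action adaptively, and it sees the observations of all players.

In a large game, the effect of the other players on a cost cannot be separated from a player's own effect in few rounds. Exact observations therefore obey a statistical lower bound. The proof uses Gaussian conditioning, in the spirit of lower bounds for recovering matrix entries from matrix-vector products [22].

**Theorem 2.** There are absolute constants $c,\epsilon_0,N_0>0$ with the following property. Let $N\ge N_0$, $d\ge1$ and $\epsilon\le\epsilon_0$. Suppose that a centralized algorithm, in every monotone game of model (E) with $A_i=[0,1]^d$, outputs an $\epsilon$-Nash equilibrium after $T$ rounds with probability at least $1/2$. Then

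$$T\ge c\min\Big\{Nd,\ \frac{d^2+\ln N}{\epsilon^2}\Big\}.$$

Thus the bound for (E) in Theorem 1 is optimal up to logarithms once $N\ge d/\epsilon^2$, and logarithmic growth in $N$ cannot be avoided.

*Proof.* Put $\Lambda=d^2+\ln N$. For a constant $c_1$ chosen below, let

$$b=\min\{N,\lfloor c_1\Lambda/(d\epsilon^2)\rfloor\},\qquad\kappa=bd,\qquad v=1/(8\kappa).$$

If $\epsilon_0$ is small enough in terms of $c_1$, then $\kappa\ge\min\{Nd,c_1\Lambda/(2\epsilon^2)\}\ge2\ln N$. It suffices to rule out $T\le\kappa/120$.

Partition the players into groups of between $b$ and $2b$ members. Let $J_i(\boldsymbol a)=(\boldsymbol u_i,\boldsymbol a)$. The vectors $\boldsymbol u_i$ are independent, with independent $\mathcal N(0,v)$ entries on the coordinates of the group of $i$ and zeros elsewhere. The game mapping is constant, hence monotone. Moreover,

$$\Pr\{\|\boldsymbol u_i\|_2>1\}\le\Pr\{\chi^2_{2\kappa}>8\kappa\}\le2^\kappa e^{-2\kappa}\le N^{-2}.$$

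The game therefore belongs to (E) with probability at least $1-1/N$.

Fix the internal randomness of the algorithm. For each group, let $P$ be the orthogonal projection onto the span of the $T$ played actions, restricted to the coordinates of that group. Given the transcript, the $\boldsymbol u_i$ are independent Gaussian vectors with covariance $v(I-P)$ on those coordinates. This follows by induction on the rounds: each action is determined by earlier observations and reveals one linear functional of each $\boldsymbol u_i$.

Let $U_{ik}$ be the coefficient of $a^i_k$ in $J_i$. Given the transcript, it has some mean $m_{ik}$ and variance $v(1-\pi_{ik})$, where $\pi_{ik}$ is the corresponding diagonal entry of $P$. Since $\operatorname{tr}P\le T$, the average of all $\pi_{ik}$ is at most $T/\kappa$. The law of total variance gives $\mathrm Em_{ik}^2=v\,\mathrm E\pi_{ik}$.

Call $(i,k)$ *uncertain* if $\pi_{ik}\le1/2$ and $m_{ik}^2\le v$. By Markov's inequality, the expected fraction of coordinates that are not uncertain is at most $3T/\kappa\le1/40$. With probability at least $9/10$ this fraction is at most $1/4$. In that case at least $N/2$ players have at least $d/2$ uncertain coordinates each. Fix such a transcript and such a player $i$.

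Let $\bar a_k$ be the mean of her $k$th output coordinate. Her regret is

$$\sum_{k=1}^d\big(U_{ik}\bar a_k-\min\{U_{ik},0\}\big).$$

The $k$th term is nonnegative and is at least $\varsigma_kU_{ik}/2$, where $\varsigma_k=1$ if $\bar a_k\ge1/2$ and $\varsigma_k=-1$ otherwise. Let $Q$ be the standard normal tail function. For an uncertain coordinate and $t>0$,

$$\Pr\{\varsigma_kU_{ik}\ge t\sqrt v\mid\text{transcript}\}\ge Q(\sqrt2(1+t)).$$

We use this bound in two ways.

- Take $t=1$ and $c_0=Q(2\sqrt2)$. The number of coordinates with $\varsigma_kU_{ik}\ge\sqrt v$ is at most $d$ and has mean at least $c_0d/2$. With probability at least $c_0/4$ it is at least $c_0d/4$, and then the regret is at least $c_0d\sqrt v/8$.
- Take $t=\frac12\sqrt{\ln N}$ and one uncertain coordinate. The regret is at least $\frac14\sqrt{v\ln N}$ with probability at least $N^{-1/4-o(1)}$.

Hence there is an absolute $c_2>0$ such that, for $N\ge N_0$, her regret is at least $c_2\sqrt{v\Lambda}$ with probability at least $N^{-1/2}$. Choose $c_1=c_2^2/16$. Since $\kappa\le c_1\Lambda/\epsilon^2$, this regret exceeds $\epsilon$.

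Given the transcript, these events are independent across players. The overall success probability is thus at most $1/10+e^{-\sqrt N/2}$. For large $N_0$ this is less than $\frac12(1-1/N)$, a contradiction. ∎

The next result explains why our analysis follows a random, approximate equilibrium rather than the exact one. Its proof is the standard second-moment argument for mixtures [23].

**Proposition 1.** Let $N\ge4$, and consider the smooth strongly monotone games of model (B) with $N+1$ players and $A_i=[0,1]$. Suppose that a centralized algorithm estimates every player's equilibrium action to within $1/4$, with probability at least $2/3$, in each such game. Then it needs more than $\sqrt N/10$ rounds.

*Proof.* In each round, player $i\in[N]$ observes $(a^i-Z_i)^2$, where the $Z_i$ are fresh independent Bernoulli variables with means $\theta_i$. Player $0$ observes her exact cost $(a^0-f(\boldsymbol a^{-0}))^2$, where

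$$f(\boldsymbol a^{-0})=1-\exp\Big(-\sum_{i=1}^N(a^i-\tfrac12)^2\Big).$$

Then $M_i=2(a^i-\theta_i)$ and $M_0=2(a^0-f)$. Since $f$ is $1$-Lipschitz, the game is $1$-strongly monotone.

If all $\theta_i=1/2$, the equilibrium action of player $0$ is $0$. If $\theta_i=1/2\pm N^{-1/2}$ with independent uniform signs, it is $1-1/e>1/2$. The algorithm must therefore distinguish these two cases, which requires total variation distance at least $1/3$.

All its observations can be computed from the variables $Z_i$. Over $T$ rounds, the $\chi^2$-divergence between the two laws of these variables is

$$\Big[\tfrac12(1+4/N)^T+\tfrac12(1-4/N)^T\Big]^N-1\le\cosh^N(4T/N)-1\le e^{8T^2/N}-1.$$

For $T\le\sqrt N/10$, the total variation distance is at most $\frac12\sqrt{e^{0.08}-1}<1/3$. ∎

## VI. Conclusions

We showed that all players of a monotone game can reach an approximate Nash equilibrium, using only their own costs, in a number of rounds polylogarithmic in the population size. For exact Lipschitz costs and large populations, the optimal number of rounds is $d^2/\epsilon^2$ up to logarithmic factors. The result rests on a regularizer under which a player contributes noise only in proportion to how far she has moved.

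The constants and the power of the logarithm in Theorem 1 are large, and we have not optimized them. The exact power of $\ln N$ remains open, as does the optimal power of $\epsilon$ in models (B) and (F).

## Appendix

### A. Supporting Theorem

The following result combines the logarithmic Sobolev inequality for strongly log-concave measures [24] with Herbst's argument [25, Chapter 5].

**Theorem 3.** Let $\boldsymbol\xi$ have density $e^{-U}$ on an open convex subset of a Euclidean space, where $U$ is twice continuously differentiable and $\nabla^2U\succeq\gamma I$ with $\gamma>0$. If $f$ is $1$-Lipschitz, then

$$\Pr\{|f(\boldsymbol\xi)-\mathrm Ef(\boldsymbol\xi)|\ge t\}\le2e^{-\gamma t^2/2}\quad\text{for all }t>0.$$

### B. Verification of Inequalities (8)–(10)

It suffices to prove scalar inequalities for $u=a^i_k-c^i_k$ and $v=b^i_k-c^i_k$, and then to sum them with the weights $w_i$. The total weight of all coordinates is at most $n$. Put

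$$D_h(u,v)=h(u)-h(v)-\psi(v)(u-v)=h(u)+\frac{|v|^q}{p}-\psi(v)u.$$

We use the identities $q-1=q/p=1/(p-1)$ and $|\psi(v)|^p=|v|^q$.

*Inequality (8).* Young's inequality, applied to $2^{-1/p}|\psi(v)|$ and $2^{1/p}|u|$, gives

$$\psi(v)u\le\frac{|v|^q}{2p}+2^{1/(p-1)}h(u).$$

Since $2^x\le1+x$ on $[0,1]$, it follows that $D_h(u,v)\ge\big(h(v)/2-h(u)\big)/(p-1)$. Therefore

$$h(v)\le2h(u)+2pD_h(u,v). \tag{16}$$

*Inequality (9).* Let $R=\max\{|u|,|v|\}$, which we may assume is positive, and let $t=|u-v|/R$. The function $\psi$ is absolutely continuous, and $\psi'\ge R^{q-2}/p$ almost everywhere on $[-R,R]$. Hence $D_h(u,v)\ge R^qt^2/(2p)$.

Considering $t\le1/12$ and $t>1/12$ separately shows that $t^q\le1/12+12t^2$. Thus

$$h(u-v)=\frac{R^qt^q}{q}\le\frac{h(u)+h(v)}{12}+24pD_h(u,v)\le\frac{h(u)}4+25pD_h(u,v),$$

where the last step uses (16).

*Inequality (10).* The convex conjugate of $h$ is $h^*(\zeta)=|\zeta|^p/p$. Put $\zeta=\psi(v)$, so that $(h^*)'(\zeta)=v$, and write $X=e^i_k$. By Taylor's theorem,

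$$\sup_{u\in\mathbb R}\{X(u-v)-D_h(u,v)\}=h^*(\zeta+X)-h^*(\zeta)-Xv\le\frac p2X^2(|\zeta|+|X|)^{p-2}.$$

By the inequalities of Hölder and Minkowski, the expectation of the right side is at most $\frac p2\sigma^2(|\zeta|+\sigma)^{p-2}$. Let $\bar\zeta=\max\{|\zeta|,1/2\}$. Since $(1+2\sigma)^p\le e^{2/3}<2$,

$$(|\zeta|+\sigma)^{p-2}\le\bar\zeta^{\,p-2}(1+2\sigma)^p\le8\bar\zeta^{\,p}\le8\big(2h(v)+2^{-p}\big).$$

The expectation is therefore at most $8p\sigma^2(h(v)+2^{-p})$. Summing over the coordinates gives (10). ∎
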